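# A Short Proof of the Averaged SGD Rate for Unbalanced Optimal Transport via its Semi-Dual

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic Unbalanced Optimal Transport (UOT) with a target supported on $n$ points can be solved by Projected Averaged SGD (PASGD) on its semi-dual. The main convergence theorem of Genans (2026) bounds the expected objective gap after $T$ steps by $\mathcal O(n\rho_2^2/\varepsilon T)$, where $\varepsilon$ is the regularization and $\rho_2$ is the weight of the target penalty. Its proof combines generalized self-concordance with external theorems on moments of all orders. We give a short, self-contained proof that needs neither. The projection is inactive after a deterministic time, and a single quadratic inequality then controls every error term. The argument identifies the exact coefficient of $1/T$ and bounds it by $\mathcal O(n\rho_2)$, uniformly in $\varepsilon$. This gives the stated rate whenever $\varepsilon=\mathcal O(\rho_2)$. That condition is implicit in the original proof, and we show that it is necessary.

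## 1. Introduction

Unbalanced Optimal Transport replaces the marginal constraints of optimal transport by divergence penalties, which allows it to compare measures of different masses (Liero et al., 2018). Its entropic version is usually solved by scaling algorithms (Chizat et al., 2018). When the source is accessible only through samples, a natural alternative is stochastic gradient descent on the semi-dual, as proposed for balanced transport by Genevay et al. (2016).

Genans (2026) developed this approach for UOT with a $\chi^2$ penalty on the target, which makes the semi-dual strongly convex. The main convergence result of that paper, the theorem *Convergence of PASGD*, states that step sizes $\eta_t=Ct^{-\gamma}$ with $\gamma\in(1/2,1)$ give

$$
\mathbb E\big[\mathcal J(\bar{\mathbf g}_T)-\mathcal J(\mathbf g^\star)\big]=\mathcal O\Big(\frac{n\rho_2^2}{\varepsilon T}\Big)\qquad\text{as }T\to\infty. \tag{1}
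$$

Two features keep this from being a textbook statement: the iterates are projected, and $\mathcal J$ is not globally smooth. The original proof treats the first by showing that projections have small probability. It treats the second with self-concordance and a tail bound for the average. The $1/T$ rate itself is imported from Gadat and Panloup (2017).

**Contributions.** We prove the theorem from first principles, for both source divergences at once.

- **A deterministic treatment of the projection.** Transported mass is nonnegative, so a small stochastic gradient step cannot leave the feasible set (Lemma 3).
- **One quadratic inequality.** We use the one-step inequality of SGD twice, once in expectation and once summed along the trajectory (Lemma 4). No fourth-moment recursion, tail bound or self-concordance estimate is needed.
- **The exact constant.** The same argument gives the limit of $T$ times the expected gap, for all parameter values (Theorem 5). Its worst-case order is $n\rho_2$ (Proposition 6).

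The complete proof consists of Lemma 3 and Appendices A–C.

## 2. Background on Unbalanced Optimal Transport

Let $\mu$ and $\nu$ be finite nonzero measures on Polish spaces $\mathcal X$ and $\mathcal Y$, and let $c\ge0$ be a continuous cost.

**The entropic problem.** For $\varepsilon,\rho_1,\rho_2>0$, entropic UOT is

$$
\min_{\pi\ge0}\ \int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\mid\mu\otimes\nu)+\rho_1D_1(\pi_1\mid\mu)+\rho_2D_2(\pi_2\mid\nu).
$$

Here $\pi_1,\pi_2$ are the marginals of $\pi$, and $D_i$ is the Csiszár divergence with generator $\varphi_i$. The target generator is $\varphi_2(s)=\frac12(s-1)^2$. We index the two source generators by an exponent $p$:

- **KL-source** ($p=1$): $\varphi_1(s)=s\ln s-s+1$.
- **$\chi^2$-source** ($p=2$): $\varphi_1(s)=\frac12(s-1)^2$.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. The symbol $\lesssim$ hides a deterministic constant that may depend on the problem and the algorithm, but not on $t$ or $T$.

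## 3. Entropic UOT Semi-Dual: Formulation and Properties

**Setting 1.** The target is $\nu=\sum_{j=1}^n\beta_j\delta_{y_j}$, with $0<b/n\le\beta_j\le B/n$. We write $\|\nu\|_1=\sum_j\beta_j$ and $\lambda=\beta_{\min}/\rho_2$.

### 3.1 The Objective and its Gradient

For $x\in\mathcal X$ and $\mathbf g\in\mathbb R^n$, set

$$
Z(x,\mathbf g)=\sum_{j=1}^n\beta_je^{(g_j-c(x,y_j))/\varepsilon},\qquad 
w_k(x,\mathbf g)=\frac{\beta_ke^{(g_k-c(x,y_k))/\varepsilon}}{Z(x,\mathbf g)}.
$$

Let $\sigma=\sigma(x,\mathbf g)$ be the unique positive solution of

$$
\varepsilon\ln\sigma+\rho_1\varphi_1'(\sigma)=\varepsilon\ln Z. \tag{2}
$$

The semi-dual objective is

$$
\mathcal J(\mathbf g)=\int_{\mathcal X}\Big(\varepsilon\sigma+\frac{\rho_1}{p}\sigma^p\Big)d\mu+\sum_{j=1}^n\beta_j\Big(\frac{g_j^2}{2\rho_2}-g_j\Big). \tag{3}
$$

For the KL-source, $\sigma=Z^\alpha$ with $\alpha=\varepsilon/(\varepsilon+\rho_1)$. For the $\chi^2$-source, $\sigma=\frac{\varepsilon}{\rho_1}W\big(\frac{\rho_1}{\varepsilon}e^{\rho_1/\varepsilon}Z\big)$, where $W$ is the Lambert function. Substituting these in (3) gives exactly the two objectives of Genans (2026).

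Fix a margin $\delta\ge0$ and define the feasible set

$$
\mathcal K=\{\mathbf g\in\mathbb R^n:\ g_k\le\rho_2+\delta\ \text{ for all }k\}.
$$

Let $\bar\sigma$ solve (2) with $Z=\|\nu\|_1e^{(\rho_2+\delta)/\varepsilon}$, and put $C_{\rm bound}=\mu(\mathcal X)\bar\sigma$. This is the constant of the same name in Genans (2026), which is absorbed in the $\mathcal O$ of (1). Finally, let $X\sim\mu/\mu(\mathcal X)$ and

$$
\mathbf v(x,\mathbf g)=\mu(\mathcal X)\,\sigma(x,\mathbf g)\,\mathbf w(x,\mathbf g)\in\mathbb R^n_+.
$$

**Lemma 2 (Gradient and Regularity).** (Proof in Appendix A.)

1. *The function $\mathcal J$ is $C^\infty$ and $\lambda$-strongly convex. Its minimizer $\mathbf g^\star$ lies in $\mathcal K$, and*
$$\nabla_k\mathcal J(\mathbf g)=\mathbb E\,v_k(X,\mathbf g)+\beta_k(g_k/\rho_2-1).$$
2. *On $\mathcal X\times\mathcal K$, each derivative of $\mathbf v$ with respect to $\mathbf g$ is bounded, and*
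$$\|\mathbf v\|\le C_{\rm bound}\le\mu(\mathcal X)\max\{B,\ e^{(\rho_2+\delta)/\rho_1}\}.$$

In particular, $\nabla^2\mathcal J$ and $\nabla^3\mathcal J$ are bounded on $\mathcal K$. We never need the size of these two bounds.

### 3.2 Small Steps Stay Feasible

Given independent copies $X_1,\dots,X_{m_b}$ of $X$, the unbiased gradient estimator is

$$
\widehat\nabla_k\mathcal J(\mathbf g)=\frac1{m_b}\sum_{i=1}^{m_b}v_k(X_i,\mathbf g)+\beta_k\Big(\frac{g_k}{\rho_2}-1\Big).
$$

**Lemma 3 (Invariance of the Feasible Set).** *If $\mathbf g\in\mathcal K$ and $0\le\eta\le\rho_2/\beta_{\max}$, then $\mathbf g-\eta\widehat\nabla\mathcal J(\mathbf g)\in\mathcal K$ for every batch.*

*Proof.* Let $s=\eta\beta_k/\rho_2\in[0,1]$. Since $v_k\ge0$,

$$
g_k-\eta\widehat\nabla_k\mathcal J(\mathbf g)\le(1-s)g_k+s\rho_2\le\rho_2+\delta.\qquad\square
$$

## 4. Averaged Gradient Descent on the Semi-Dual

### 4.1 Convergence in the Semi-Discrete Setting

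PASGD starts from any fixed $\mathbf g_1\in\mathcal K$, draws a fresh batch at each step, and computes

$$
\mathbf g_{t+1}=\Pi_{\mathcal K}\big(\mathbf g_t-\eta_t\widehat\nabla\mathcal J(\mathbf g_t)\big),\qquad
\bar{\mathbf g}_T=\frac1T\sum_{t=1}^T\mathbf g_t.
$$

Throughout, $\eta_t=Ct^{-\gamma}$ with arbitrary $C>0$ and $\gamma\in(1/2,1)$. We write

$$
\Delta_t=\mathbf g_t-\mathbf g^\star,\qquad Q_T=\frac1T\sum_{t=1}^T\|\Delta_t\|^2.
$$

**Lemma 4 (Energy Bounds).** (Proof in Appendix B.) *We have $\mathbb E\|\Delta_t\|^2\lesssim t^{-\gamma}$ and $\|Q_T\|_{L^2}\lesssim T^{-\gamma}$.*

Let $\mathbf H=\nabla^2\mathcal J(\mathbf g^\star)$ and $\boldsymbol\Sigma=\operatorname{Cov}\mathbf v(X,\mathbf g^\star)$.

**Theorem 5 (Convergence of PASGD).** (Proof in Appendix C.) *Under Setting 1, for either source divergence, all $\varepsilon,\rho_1,\rho_2>0$ and every batch size $m_b\ge1$,*

$$
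\lim_{T\to\infty}T\,\mathbb E\big[\mathcal J(\bar{\mathbf g}_T)-\mathcal J(\mathbf g^\star)\big]
=\frac{\operatorname{Tr}(\mathbf H^{-1}\boldsymbol\Sigma)}{2m_b}
\le\frac{C_{\rm bound}^2}{2b\,m_b}\,n\rho_2. \tag{4}
$$

*In particular, the expected gap is $\mathcal O(n\rho_2/T)$ for every $\varepsilon$, and (1) holds whenever $\varepsilon=\mathcal O(\rho_2)$.*

*Sketch of Proof.* By Lemma 3, the stochastic gradient eventually equals $(\Delta_t-\Delta_{t+1})/\eta_t$. Summation by parts shows that its time average is $o(T^{-1/2})$ in $L^2$. That average also equals $\mathbf H(\bar{\mathbf g}_T-\mathbf g^\star)$ plus the averaged noise, up to a Taylor remainder of order $Q_T$. Lemma 4 makes the remainder $o(T^{-1/2})$ as well. To leading order, the gap is therefore a quadratic form in the averaged noise, and its expectation is explicit. $\square$

**Remark.** As in the original proof, the $o(1/T)$ terms depend on all the parameters. For a fixed step-size constant $C$, this is unavoidable: the end of Appendix D shows that (1) cannot hold uniformly in $T$ and $n$.

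### 4.2 Sharpness of the Rate

The condition $\varepsilon=\mathcal O(\rho_2)$ loses nothing relative to the original argument. That argument bounds the coefficient of $1/T$ by a constant multiple of $\|\mathbf H\|_{\rm op}\operatorname{Tr}(\mathbf H^{-1}\boldsymbol\Sigma\mathbf H^{-1})$, a quantity that is always at least $\operatorname{Tr}(\mathbf H^{-1}\boldsymbol\Sigma)$. It then substitutes $\|\mathbf H\|_{\rm op}=\mathcal O(1/n\varepsilon)$. Since $\|\mathbf H\|_{\rm op}\ge b/(n\rho_2)$, this substitution already requires $\varepsilon=\mathcal O(\rho_2)$. The next result shows that no proof can avoid the condition.

**Proposition 6 (Matching Lower Bound).** (Proof in Appendix D.) *Fix any $n\ge2$ and $\varepsilon,\rho_2>0$. There is a sequence of KL-source problems with $b=B=1$ along which $C_{\rm bound}\to1$ and $\operatorname{Tr}(\mathbf H^{-1}\boldsymbol\Sigma)\to(n-1)\rho_2$.*

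The inequality in (4) is thus sharp up to the factor $1-1/n$, for every $\varepsilon$ and $\rho_2$.

## Comparison to the literature

**UOT.** The formulation, the algorithm, the derivative formulas, the constant $C_{\rm bound}$ and the bound $g_k^\star\le\rho_2$ are due to Genans (2026). Appendix A rederives what we use. That paper also raises the prospect of an $\varepsilon$-free rate, without proving one. Table 1 compares the two proofs.

*Table 1: Ingredients of the two proofs.*

| Step | Genans (2026) | This paper |
|---|---|---|
| Projection | High moments and Markov's inequality | One deterministic inequality |
| Non-averaged iterates | Moments of all orders, from Gadat and Panloup (2017) | Inequality (6), in expectation |
| Averaged iterate | Averaging theorem of Gadat and Panloup (2017) | Inequality (6), summed, and summation by parts |
| Objective gap | Hessian estimate, self-concordance, and moment bounds from Godichon-Baggioni (2019) | Taylor's formula and Cauchy–Schwarz |

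Genans (2026) also states a separate theorem on a full-batch accelerated method, which plays no role in (1). We do not reprove it. Appendix E shows that its global inequality fails as stated.

**Averaged stochastic gradient methods.** Linearization followed by summation by parts is the classical method of Ruppert (1988) and Polyak and Juditsky (1992), whose central limit theorem predicts the constant in (4). The sharp mean-square analyses of Bach and Moulines (2011) and Gadat and Panloup (2017) concern unprojected recursions. Both control the linearization error through a separate fourth-moment estimate, $\mathbb E\|\Delta_t\|^4\lesssim\eta_t^2$.

We bound the accumulated error directly. The idea of taking moments of the summed one-step inequality is borrowed from Bach (2014), who uses it with constant steps, bounded gradients and self-concordance. Dividing by the step size before summing is the usual regret computation (Hazan et al., 2007). Our contribution is Lemma 3, together with the observation that this one inequality then suffices for the whole theorem.

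## 5. Conclusion

The PASGD rate rests on three properties of the semi-dual: the transport gradient is nonnegative, it is bounded on $\mathcal K$ along with its derivatives, and the target penalty is quadratic. Quantitative upper bounds on the curvature are not needed, and the worst-case leading coefficient does not depend on $\varepsilon$. Such bounds remain relevant for estimating when the $1/T$ term starts to dominate, a question we have not addressed.

## Appendix A. Proof of Lemma 2: Gradient and Regularity

**Bounding $\sigma$.** The left side of (2) is a smooth bijection from $(0,\infty)$ to $\mathbb R$ with positive derivative. Hence $\sigma$ is a smooth increasing function of $Z$. On $\mathcal K$, the assumption $c\ge0$ gives $Z\le\|\nu\|_1e^{(\rho_2+\delta)/\varepsilon}$, so $\sigma\le\bar\sigma$. Since $\mathbf w$ is a probability vector, $\|\mathbf v\|\le C_{\rm bound}$.

By definition,

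$$
\varepsilon\ln(\bar\sigma/\|\nu\|_1)+\rho_1\varphi_1'(\bar\sigma)=\rho_2+\delta,
$$

and $\varphi_1'(s)\ge\ln s$ for both sources. So either $\bar\sigma\le\|\nu\|_1\le B$, or $\rho_1\ln\bar\sigma\le\rho_2+\delta$.

**Derivatives.** Put $\kappa=(\varepsilon+\rho_1\sigma^{p-1})^{-1}\le1/\varepsilon$. Differentiating (2) and the definition of $\mathbf w$ gives

$$
\nabla\sigma=\kappa\sigma\mathbf w,\qquad
\nabla\mathbf w=\varepsilon^{-1}\big(\operatorname{diag}\mathbf w-\mathbf w\mathbf w^\top\big),\qquad
\nabla\kappa=-(p-1)\rho_1\kappa^2\nabla\sigma.
$$

The integrand in (3) therefore has gradient $\sigma\mathbf w$. All its derivatives are polynomials in $(\sigma,\kappa,\mathbf w)$, so each is bounded on $\mathcal X\times\mathcal K$. This proves item 2. As $\delta$ is arbitrary, we may differentiate under the integral on all of $\mathbb R^n$, which gives smoothness and the gradient formula.

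**Convexity.** The Hessian of the integrand is

$$
\frac\sigma\varepsilon\big(\operatorname{diag}\mathbf w-\mathbf w\mathbf w^\top\big)+\kappa\sigma\,\mathbf w\mathbf w^\top\succeq0, \tag{5}
$$

because the matrix in parentheses is a covariance matrix. The quadratic term of (3) then gives $\nabla^2\mathcal J\succeq\lambda I$. Finally, $\nabla\mathcal J(\mathbf g^\star)=0$ and $\mathbf v\ge0$ force $g_k^\star\le\rho_2$. $\square$

## Appendix B. Proof of Lemma 4: Energy Bounds

Let $\xi_t=\widehat\nabla\mathcal J(\mathbf g_t)-\nabla\mathcal J(\mathbf g_t)$. This noise has mean zero given the previous batches, and $\|\xi_t\|\le2C_{\rm bound}$. Since $\mathbf v$ is bounded and the rest of the estimator is affine, there is a constant $A$ with

$$
\|\widehat\nabla\mathcal J(\mathbf g_t)\|^2\le A(1+\|\Delta_t\|^2).
$$

The projection is nonexpansive, so by induction each $\Delta_t$ is a bounded random variable. Any fixed number of initial terms therefore contributes only a constant to the sums below.

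Set $a_t=\eta_t^{-1}-\eta_{t-1}^{-1}$, so that $0\le a_t\lesssim t^{\gamma-1}\to0$. Fix a deterministic $t_0\ge2$ such that

$$
\eta_t\le\rho_2/\beta_{\max}\quad\text{and}\quad a_t+A\eta_t\le\lambda\qquad\text{for all }t\ge t_0.
$$

**The one-step inequality.** For $t\ge t_0$, Lemma 3 gives $\Delta_{t+1}=\Delta_t-\eta_t\widehat\nabla\mathcal J(\mathbf g_t)$. Expand the squared norm, use $\langle\Delta_t,\nabla\mathcal J(\mathbf g_t)\rangle\ge\lambda\|\Delta_t\|^2$, and divide by $\eta_t$:

$$
\frac{\|\Delta_{t+1}\|^2}{\eta_t}\le\Big(\frac1{\eta_t}-2\lambda+A\eta_t\Big)\|\Delta_t\|^2+A\eta_t-2\langle\Delta_t,\xi_t\rangle.
$$

With $V_t=\|\Delta_t\|^2/\eta_{t-1}$, the choice of $t_0$ yields

$$
V_{t+1}\le V_t-\lambda\|\Delta_t\|^2+A\eta_t-2\langle\Delta_t,\xi_t\rangle. \tag{6}
$$

**Taking expectations.** We have $\|\Delta_t\|^2\ge\eta_tV_t$ and $\lambda\eta_t\le1$, so

$$
\mathbb EV_{t+1}\le(1-\lambda\eta_t)\,\mathbb EV_t+A\eta_t\le\max\{\mathbb EV_t,\ A/\lambda\}.
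$$

Thus $\mathbb EV_t$ is bounded, which is the first claim.

**Summing.** Inequality (6) telescopes to

$$
0\le\lambda\sum_{t=t_0}^T\|\Delta_t\|^2\le V_{t_0}+A\sum_{t=t_0}^T\eta_t-2\sum_{t=t_0}^T\langle\Delta_t,\xi_t\rangle.
$$

The terms of the last sum are martingale differences, hence orthogonal in $L^2$. By the first claim, that sum has second moment at most $4C_{\rm bound}^2\sum_{t\le T}\mathbb E\|\Delta_t\|^2\lesssim T^{1-\gamma}$. Since also $\sum_{t\le T}\eta_t\lesssim T^{1-\gamma}$, the right side has $L^2$ norm $\lesssim T^{1-\gamma}$. Dividing by $T$ gives the second claim. $\square$

## Appendix C. Proof of Theorem 5: Convergence of PASGD

We keep $\xi_t$, $a_t$ and $t_0$ from Appendix B. A bar denotes the average over $1\le t\le T$. Taylor's formula applies with uniform remainders on the convex set $\mathcal K$, where $\nabla^3\mathcal J$ is bounded.

**Summation by parts.** By Lemma 3,

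$$
\sum_{t=t_0}^T\widehat\nabla\mathcal J(\mathbf g_t)=\sum_{t=t_0}^T\frac{\Delta_t-\Delta_{t+1}}{\eta_t}
=\frac{\Delta_{t_0}}{\eta_{t_0}}-\frac{\Delta_{T+1}}{\eta_T}+\sum_{t=t_0+1}^Ta_t\Delta_t.
$$

By Lemma 4, its $L^2$ norm is $\lesssim1+T^{\gamma/2}+\sum_{t\le T}t^{\gamma/2-1}\lesssim T^{\gamma/2}$.

**Linearization.** Taylor's formula gives

$$
\|\mathbf H\Delta_t+\xi_t-\widehat\nabla\mathcal J(\mathbf g_t)\|=\|\mathbf H\Delta_t-\nabla\mathcal J(\mathbf g_t)\|\lesssim\|\Delta_t\|^2.
$$

Average over $t$, and use Lemma 4 and $1/2<\gamma<1$:

$$
\|\mathbf H\bar\Delta_T+\bar\xi_T\|_{L^2}\lesssim T^{\gamma/2-1}+\|Q_T\|_{L^2}=o(T^{-1/2}). \tag{7}
$$

The $\xi_t$ are bounded and orthogonal, so $\|\bar\xi_T\|_{L^2}\lesssim T^{-1/2}$. Then (7) gives $\|\bar\Delta_T\|_{L^2}\lesssim T^{-1/2}$.

**Objective gap.** By Jensen's inequality, $\|\bar\Delta_T\|^2\le Q_T$. Cauchy–Schwarz therefore gives

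$$
\mathbb E\|\bar\Delta_T\|^3\le\|\bar\Delta_T\|_{L^2}\|Q_T\|_{L^2}\lesssim T^{-1/2-\gamma}=o(1/T).
$$

Applying Taylor's formula and then (7),

$$
\mathbb E\big[\mathcal J(\bar{\mathbf g}_T)-\mathcal J(\mathbf g^\star)\big]
=\tfrac12\mathbb E\langle\bar\Delta_T,\mathbf H\bar\Delta_T\rangle+o(1/T)
=\tfrac12\mathbb E\langle\bar\xi_T,\mathbf H^{-1}\bar\xi_T\rangle+o(1/T).
$$

**The constant.** The map $\boldsymbol\Sigma(\mathbf g)=\operatorname{Cov}\mathbf v(X,\mathbf g)$ is Lipschitz on $\mathcal K$ by Lemma 2, and $\mathbb E\|\Delta_t\|\to0$. Since the $\xi_t$ are martingale differences,

$$
T\,\mathbb E\langle\bar\xi_T,\mathbf H^{-1}\bar\xi_T\rangle
=\frac1{m_bT}\sum_{t=1}^T\mathbb E\operatorname{Tr}\big(\mathbf H^{-1}\boldsymbol\Sigma(\mathbf g_t)\big)
\longrightarrow\frac{\operatorname{Tr}(\mathbf H^{-1}\boldsymbol\Sigma)}{m_b}.
$$

Finally, $\mathbf H\succeq\lambda I$ and $\operatorname{Tr}\boldsymbol\Sigma\le C_{\rm bound}^2$, so

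$$
\operatorname{Tr}(\mathbf H^{-1}\boldsymbol\Sigma)\le C_{\rm bound}^2/\lambda\le C_{\rm bound}^2\,n\rho_2/b.\qquad\square
$$

## Appendix D. Proof of Proposition 6: Matching Lower Bound

Let $\mu=\nu$ be the uniform probability on $\{1,\dots,n\}$, and let $c(i,j)=R\,\mathbf 1_{i\ne j}$ with $R>0$. By symmetry, $\mathbf g^\star=s\mathbf 1$, and $u=\sigma(i,\mathbf g^\star)$ does not depend on $i$. The optimality condition reads

$$
u=e^{s/(\rho_1+\varepsilon)}Z(i,0)^\alpha=1-s/\rho_2.
$$

Since $1/n\le Z(i,0)\le1$, this forces $s\ge0$ and $n^{-\alpha}\le u\le1$.

Let $P$ be the orthogonal projector onto $\mathbf 1^\perp$, and let $\mathbf e_i$ be the $i$-th basis vector. Then

$$
\mathbf w(i,\mathbf g^\star)=\omega\,\mathbf e_i+\frac{1-\omega}{n}\mathbf 1,\qquad
\omega=\frac{1-e^{-R/\varepsilon}}{1+(n-1)e^{-R/\varepsilon}},
$$

so $\boldsymbol\Sigma=u^2\omega^2P/n$. By (5), $\mathbf H$ acts on $\mathbf 1^\perp$ as the scalar $\frac1n\big[\rho_2^{-1}+\frac u\varepsilon(1-(1-\alpha)\omega^2)\big]$. Hence

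$$
\operatorname{Tr}(\mathbf H^{-1}\boldsymbol\Sigma)=\frac{(n-1)\,u^2\omega^2}{\rho_2^{-1}+\frac u\varepsilon\big(1-(1-\alpha)\omega^2\big)}. \tag{8}
$$

Let $R,\rho_1\to\infty$. Then $\alpha\to0$, while $\omega$, $u$ and $C_{\rm bound}=e^{(\rho_2+\delta)/(\rho_1+\varepsilon)}$ all tend to $1$. The trace tends to $(n-1)\rho_2$. $\square$

**Fixed cost.** If $n,R,\rho_1,\varepsilon$ are fixed and $\rho_2\to0$, then (8) has exact order $\rho_2$, whereas (1) would give $\rho_2^2$. So the condition $\varepsilon=\mathcal O(\rho_2)$ cannot be dropped even if the constant in (1) may depend on the cost.

**Why the rate is asymptotic.** In the same example take $R=0$, so that $\mathbf g^\star=0$, and start from $\mathbf g_1=-\mathbf 1$. Fix every parameter except $n$. The iterates are deterministic multiples of $\mathbf 1$. While they lie in $[-1,0]^n$, each coordinate increases by at most $(1+1/\rho_2)\eta_t/n$ per step. Up to time $T=n^2$, each coordinate thus moves by $\mathcal O(n^{1-2\gamma})\to0$. By strong convexity, the gap at that time is at least $(1-o(1))/(2\rho_2)$, although $n/T\to0$.

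## Appendix E. On the Full-Batch Accelerated Bound

This appendix is independent of the rest of the paper. The theorem *Adaptive NAG Convergence Rate* of Genans (2026) implies, by strong convexity, that the gap of its Algorithm 1 is at most twice the initial gap as long as no restart has occurred. We show that this can fail. The example does not concern the asymptotic local rate.

**The instance.** Take $\mu$ and $\nu$ to be unit point masses, with $c=1/4$, $\rho_2=1$, $\rho_1=\varepsilon$ and the KL-source. Let $\varepsilon\to0$. Then

$$
\mathcal J(g)=2\varepsilon\,m(g)+g^2/2-g,\qquad m(g)=e^{(g-1/4)/(2\varepsilon)},
$$

and $-1/2\le\mathcal J(g^\star)\le\mathcal J(0)\le2\varepsilon$. While all its points stay below $1.1$, the algorithm neither projects nor restarts. It then reads $g_0=y_0=0$ and

$$
g_{t+1}=y_t+s_t,\qquad d_{t+1}=g_{t+1}-g_t,\qquad y_{t+1}=g_{t+1}+\theta_td_{t+1},
$$

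where

$$
s_t=-\frac{\mathcal J'(y_t)}{L_t},\qquad
\theta_t=\frac{\sqrt{L_t}-1}{\sqrt{L_t}+1},\qquad
L_t=\frac7{2\varepsilon}\big(e\,m(y_t)+e\,\varepsilon+|\mathcal J'(y_t)|\big).
$$

**Three estimates.** For this recursion, $d_1=s_0$ and $d_{t+1}=\theta_{t-1}d_t+s_t$. Put $\ell=1/4-\varepsilon^{3/4}$. For small $\varepsilon$:

- We always have $|s_t|\le\varepsilon$ and $0\le\theta_t\le1$. Hence $|d_t|\le t\varepsilon$ and $|y_t|\le2t^2\varepsilon$.
- If $y_t\le1/2$, then $m(y_t)+|\mathcal J'(y_t)|\ge1/2$. Hence $L_t\ge1/\varepsilon$ and $\theta_t\ge1-2\sqrt\varepsilon$.
- If $0\le y_t\le\ell$, then $m(y_t)=o(1)$ uniformly. Hence $s_t=(2/7+o(1))\varepsilon\ge\varepsilon/4$.

**The overshoot.** Let $\tau$ be the first index with $y_\tau>\ell$. By induction, for $1\le t\le\tau$,

$$
y_t\ge g_t\ge0,\qquad d_t\ge\frac{\sqrt\varepsilon}{8}\big(1-(1-2\sqrt\varepsilon)^t\big).
$$

Together with the first estimate, this gives $\tau=\Theta(\varepsilon^{-1/2})$ and $d_\tau=\Theta(\sqrt\varepsilon)$. All $g_t,y_t$ with $t\le\tau+2$ are then at most $\ell+\mathcal O(\sqrt\varepsilon)\le1/2$, so no projection or restart has occurred. Moreover,

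$$
g_{\tau+2}=y_\tau+s_\tau+d_{\tau+2}\ge\ell+(1-2\sqrt\varepsilon)^2d_\tau-3\varepsilon=\tfrac14+\Omega(\sqrt\varepsilon).
$$

Therefore $\mathcal J(g_{\tau+2})\ge2\varepsilon\,e^{\Omega(\varepsilon^{-1/2})}-1/2\to\infty$, whereas twice the initial gap is at most $1+4\varepsilon$. $\square$
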